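# Mixing Times of Particle Systems for Ergodic Nonlinear Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the $N$-particle system of a geometrically ergodic, 1-Wasserstein Lipschitz nonlinear Markov chain on $\mathbf R^d$ can mix. For confining chains with Gaussian noise, the worst-case mixing time is of order $\log N$ when $d=1$, is a power of $N$ that can be arbitrarily large when $d=2$, and is $\exp(\Theta(N^{1-2/d}))$ when $d\ge3$. The lower bounds for $d\geq 2$ come from chains whose mean-field flow reaches equilibrium exactly in two steps. Such chains exist for every Lipschitz constant above one, whereas a Lipschitz constant below one gives logarithmic mixing in every dimension.

**Contents.** 1. Introduction · 2. Mixing of the Particle System · 3. Uniform Ergodicity · 4. Sharpness and Rates · 5. A McKean–Vlasov SDE · A. Auxiliary Results

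## 1. Introduction

A family of Markov kernels $K_\mu$ on $\mathbf R^d$, indexed by probability measures, generates two evolutions. The first is the mean-field flow
$$\eta_{n+1}=\Phi(\eta_n),\qquad \Phi(\mu):=\mu K_\mu .$$
The second is a linear Markov chain on $(\mathbf R^d)^N$, whose coordinates move conditionally independently according to
$$X^i_{n+1}\sim K_{\eta^N_n}(X^i_n,\cdot),\qquad \eta^N_n:=\frac1N\sum_{i=1}^N\delta_{X_n^i}.$$

Vuckovic [19] compares the two using only moment bounds and the $\mathbf W_1$-Lipschitz constant $\tau_1(\Phi)$ of $\Phi$. When $\tau_1(\Phi)>1$, his ergodic argument for uniformity in time makes two further hypotheses [19, Assumption 3.1]: the flow is geometrically ergodic, and so is the particle system, at a rate independent of $N$. He notes that the second hypothesis is strong. We ask what the first one already says about it.

*If a Lipschitz nonlinear Markov chain is geometrically ergodic, how slowly can its particle system mix?*

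**Main Result.** We consider kernels $K_\mu(x,\cdot)=\mathcal N(b(x,\mu),I_d)$, where $b$ is Lipschitz and contracts large distances in $x$. Put
$$\Lambda_N:=\begin{cases}1,&d=1,\\ \log(eN),&d=2,\\ N^{1-2/d},&d\ge3,\end{cases}\qquad r_N:=\sqrt{\Lambda_N/N}.$$
Thus $r_N$ is the optimal matching rate. Let $t_{\rm mix}(N)$ be the first time at which the particle system is within total variation $1/4$ of equilibrium, from every configuration with all particles in the unit ball. Theorem 2.1 shows that mean-field geometric ergodicity implies
$$t_{\rm mix}(N)\le e^{C\Lambda_N}\log (eN).$$
For every $d\ge2$ and $\tau>1$, Theorem 4.1 gives a chain with $\tau_1(\Phi)\le\tau$, with $\Phi\circ\Phi$ constant, and with
$$t_{\rm mix}(N)\ge \tfrac12 e^{c(\tau-1)^2\Lambda_N}$$
for large $N$, where $c>0$ depends only on $d$. Together with Section 3, this gives the following worst cases.

| | $d=1$ | $d=2$ | $d\ge3$ |
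|---|---|---|---|
| Lipschitz constant below 1 | $\Theta(\log N)$ | $\Theta(\log N)$ | $\Theta(\log N)$ |
| Lipschitz constant at most $\tau$, for any $\tau>1$ | $\Theta(\log N)$ | $N^{\Theta(1)}$ | $\exp(\Theta(N^{1-2/d}))$ |

The reason is a gap between two scales. An empirical measure stays at distance about $r_N$ from the smooth laws visited by the flow. A Lipschitz kernel can sense this distance and use it to create two wells of width $r_N$ that the flow never sees. The noise on the centre of mass has size only $N^{-1/2}$, so changing wells takes time exponential in $Nr_N^2=\Lambda_N$. Most of the paper shows that no other mechanism does worse.

**Consequences.** The second hypothesis of [19] does not follow from the first when $d\ge2$. In our class it does follow, with a moment of the initial state as prefactor, when $d=1$ or $\tau_1(\Phi)<1$ (Corollary 3.1). For $d\geq3$, the slow example also yields an exponentially ergodic McKean–Vlasov SDE with Lipschitz drift whose particle system has stretched exponential mixing time (Proposition 5.1).

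### 1.1 Related Work

**Continuous Time.** Rates independent of $N$ are classical under convexity [14] or weak interaction [7]. Guillin and Monmarché [10] use such rates to obtain uniform-in-time propagation of chaos, and [19] adapts their argument. For gradient systems, Delgadino, Gvalani, Pavliotis and Smith [5] conjectured that the mean-field dissipation rate determines the limiting log-Sobolev constant of the particles. Monmarché [16] proved uniform positivity of that constant for a class of models. Delgadino, Gvalani and Rosenzweig [6] resolved the conjecture for semiconvex pair potentials on the torus.

These results transfer fast convergence from the flow to the particles. We show that, for general Lipschitz interactions, such a transfer depends on the dimension. Our slow examples are not of pair-potential type, so they do not conflict with [6]. They also differ from the usual metastable systems, such as those in [15], where the limiting flow has several stationary states.

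**Discrete Time.** Karjalainen, Lee, Singh and Vihola [13] prove that particle filters forget their initial state in $O(\log N)$ steps under strong mixing. Tenaglia and Tanzi [17] obtain contraction uniformly in $N$ for coupled circle maps with pair interactions and sufficiently strong noise. In both settings the kernel depends on the measure through integrals, which fluctuate at scale $N^{-1/2}$. We assume neither this structure nor any differentiability in the measure. We know of no earlier determination of the worst-case mixing time in the Lipschitz class.

**Techniques.** The upper bound uses the change-of-measure couplings and the weak Harris argument of Hairer, Mattingly and Scheutzow [11]; see also [4]. Lemma 2.2 is a standard contraction estimate of the kind found in [8]. The comparison of independent with i.i.d. samples in Lemma 2.1 is a transport analogue, for unbounded centres, of results of Han and Niles-Weed [12]. The heat smoothing in Lemma 4.1 comes from [2, 3].

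### 1.2 Plan of the Paper

Section 2 proves the upper bound, and Section 3 treats the cases where its rate does not depend on $N$. Section 4 proves the lower bound, and Section 5 carries the example over to continuous time. The sampling estimates are proved in Appendix A.

## 2. Mixing of the Particle System

### 2.1 Preliminaries

**Notation.** Write $\gamma_u:=\mathcal N(u,I_d)$ and $\gamma:=\gamma_0$. Total variation is normalized to be at most one. We use $\mathbf W_1(\gamma_u,\gamma_v)=\|u-v\|$ and $\|\gamma_u-\gamma_v\|_{\rm TV}\le\|u-v\|$. The empirical measure of a tuple $x$ is $m(x)$. With $p:=d+3$, set
$$H(\mu):=1+\iint\|x-y\|^p\,\mu(dx)\mu(dy),\qquad G(\mu):=H(\mu)+\int\|x\|\,\mu(dx).$$

**Basic Constructions.** Let $K_\mu(x,\cdot)=\gamma_{b(x,\mu)}$ for $\mu\in\mathcal P_1(\mathbf R^d)$. The particle system has transition kernel
$$P(x,\cdot)=\bigotimes_{i=1}^N\gamma_{b(x^i,m(x))}.$$
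Its empirical measure is a Markov chain, with kernel $Q$, on the Polish space $E_N:=\{m(x):x\in(\mathbf R^d)^N\}$ with metric
$$\mathbf W_1(m(x),m(y))=\min_\sigma\frac1N\sum_i\|x^i-y^{\sigma(i)}\|.$$
We denote by $\mathcal W$ the 1-Wasserstein distance between laws on $(E_N,\mathbf W_1)$. Optimal couplings for a continuous nonnegative cost can be selected measurably [18, Corollary 5.22]. We use this without comment when iterating coupling estimates.

**Assumption 2.1.** There are constants $L,A\ge1$, $R\ge0$ and $a,\alpha\in(0,1)$, and a measure $\eta_\infty\in\mathcal P_1(\mathbf R^d)$, such that for all $x,y\in\mathbf R^d$, $\mu,\nu\in\mathcal P_1(\mathbf R^d)$ and $n\ge0$:

- **A1.** $\|b(x,\mu)-b(y,\nu)\|\le L\|x-y\|+L\,\mathbf W_1(\mu,\nu)$.
- **A2.** $\|b(x,\mu)-b(y,\mu)\|\le a\|x-y\|+R$.
- **A3.** $\mathbf W_1(\Phi^n(\mu),\eta_\infty)\le A\alpha^n\,\mathbf W_1(\mu,\eta_\infty)$.

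Condition A1 is condition R2 of [19], and it gives $\tau_1(\Phi)\le2L$. If $\tau_1(\Phi)<1$, then A3 follows from the Banach fixed point theorem. Assumption 2.1 is in force in Sections 2 and 3. Constants $c,C>0$ may depend on $d$ and $b$ and may change from line to line. They never depend on $N$, on time or on the initial state.

**Remark 2.1.** Consider the Euler–Maruyama scheme with step $\Delta t$ for $dX=F(X,\operatorname{Law}X)\,dt+\sqrt2\,dB$. Suppose that $F$ is $L_F$-Lipschitz in each argument and that
$$\langle x-y,F(x,\mu)-F(y,\mu)\rangle\le-\lambda_F\|x-y\|^2+C.$$
After rescaling space, A1 and A2 hold whenever $0<\Delta t<2\lambda_F/L_F^2$. This includes the uniformly convex schemes of [19, Section 4] with small step.

Given $\eta_n^N=\mu$, the particles at time $n+1$ are independent, and their laws average to $\Phi(\mu)$. They need not be identically distributed. Part (ii) of the next lemma, proved in Appendix A, shows that treating them as i.i.d. costs only $N^{-1/2}$ in any dimension.

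**Lemma 2.1.** *Let $S_N(\nu)$ be the law of the empirical measure of $N$ i.i.d. samples from $\nu$.*

*(i) $\int\mathbf W_1(\nu',\nu)\,S_N(\nu)(d\nu')\le Cr_NH(\nu)$.*

*(ii) $\mathcal W\big(Q(\mu,\cdot),S_N(\Phi(\mu))\big)\le CN^{-1/2}H(\mu)$ for all $\mu\in E_N$.*

By A1 we have $H(\Phi(\mu))\le CH(\mu)$. Sampling i.i.d. from an optimal coupling gives $\mathcal W(S_N(\nu),S_N(\nu'))\le\mathbf W_1(\nu,\nu')$. Hence, for $\mu,\nu\in E_N$,
$$\int\mathbf W_1(\mu',\Phi(\mu))\,Q(\mu,d\mu')\le Cr_NH(\mu),\tag{2.1}$$
$$\mathcal W(Q(\mu,\cdot),Q(\nu,\cdot))\le\tau_1(\Phi)\mathbf W_1(\mu,\nu)+CN^{-1/2}\big(H(\mu)+H(\nu)\big).\tag{2.2}$$

### 2.2 Moments and Drift

To treat both rows of the table at once, define
$$\Lambda:=\begin{cases}1&\text{if }\tau_1(\Phi)<1,\\ \Lambda_N&\text{otherwise,}\end{cases}\qquad\varepsilon:=\sqrt{\Lambda/N}\in[N^{-1/2},1].$$
We first bring two copies of the system within distance $\varepsilon$ of each other.

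**Proposition 2.1.** *There are constants $\lambda<1$ and $C_0\ge1$, and a continuous function $V\ge0$ on $E_N$ with $\varepsilon V\le CG$, such that*
$$U(\mu,\nu):=\varepsilon^{-1}\mathbf W_1(\mu,\nu)+V(\mu)+V(\nu)$$
*satisfies, for all $n\geq0$,*
$$\varepsilon^{-1}\mathcal W(Q^n(\mu,\cdot),Q^n(\nu,\cdot))+Q^nV(\mu)+Q^nV(\nu)\le\lambda^nU(\mu,\nu)+C_0.\tag{2.3}$$
*Moreover,*
$$Q^nG\le C\lambda^nG+C.\tag{2.4}$$

*Proof.* Convexity gives $(ar+t)^p\le ar^p+(1-a)^{1-p}t^p$ for $r,t\geq0$. Applying this and A2 to each pair of particles yields
$$QH\le aH+C.$$
Choose $\ell$ with $A\alpha^\ell\le1/2$, put $\lambda_0:=2^{-1/\ell}$, and let
$$J(\mu):=\sum_{j=0}^{\ell-1}\lambda_0^{-j}\,\mathbf W_1(\Phi^j(\mu),\eta_\infty).$$
Then $J$ is Lipschitz, $\mathbf W_1(\cdot,\eta_\infty)\le J\le C\mathbf W_1(\cdot,\eta_\infty)$, and $J\circ\Phi\le\lambda_0J$ by A3. So (2.1) gives
$$QJ\le\lambda_0J+Cr_NH.$$
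Fix $\lambda<1$ larger than $\lambda_0$ and $a$, and also larger than $\tau_1(\Phi)$ if $\tau_1(\Phi)<1$. For a large constant $k$ we have $Q(J+kH)\le\lambda(J+kH)+C$. Since $J+kH$ is comparable to $G$, this proves (2.4).

We next prove (2.3) for $n=1$. If $\tau_1(\Phi)<1$, take $V=kH$ with $k$ large and use (2.2). Otherwise $\varepsilon=r_N$, and we take $V=k_1J/\varepsilon+k_2H$. Since $\mathbf W_1(\mu',\nu')\le J(\mu')+J(\nu')$, the left side of (2.3) is at most
$$\sum_{\xi=\mu,\nu}\Big[(k_1+1)\big(\lambda_0J(\xi)/\varepsilon+CH(\xi)\big)+k_2\big(aH(\xi)+C\big)\Big].$$
This is at most $\lambda U(\mu,\nu)+C$ if first $k_1$ and then $k_2$ are chosen large.

The left side of (2.3) is the optimal transport cost between $Q^n(\mu,\cdot)$ and $Q^n(\nu,\cdot)$ for the cost $U$. The general case therefore follows by iteration. ∎

### 2.3 Main Result

It remains to close the last distance $\varepsilon$ between the empirical measures, and then to match the labels. Both steps use the following lemma. Put $R_1:=R+2\sqrt d$ and $R_2:=2R_1/(1-a)$, so that $aR_2+R\le R_2$.

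**Lemma 2.2.** *For each $p_0\in(0,1]$ there are $\beta>0$ and $\rho_0<1$ such that $\psi(r):=\mathbf 1_{r>0}+\beta r$ has the following property. Let $r>0$, and let $r'\ge0$ be random with $\mathbf Er'\le ar+R_1$. If $r\le R_2$, assume also that $\mathbf P(r'=0)\ge p_0$. Then $\mathbf E\psi(r')\le\rho_0\psi(r)$.*

*Proof.* Take $\beta=p_0/(2R_1)$. For $r\le R_2$ we get $\mathbf E\psi(r')\le1-p_0/2+a\beta r$. For $r>R_2$ we get $\mathbf E\psi(r')\le1+\frac{1+a}2\beta r$. In each range, the ratio to $1+\beta r$ is bounded by a constant below one. ∎

**Coupling the Empirical Measures.** We measure distances by $s(\mu,\nu):=\sqrt N\,\mathbf W_1(\mu,\nu)$.

**Proposition 2.2.** *There is a constant $\rho<1$ with the following property. Let $\mu\neq\nu$ be in $E_N$, and let $n\ge1$ and $\kappa\ge1$. There are a coupling $(\mu',\nu')$ of $Q^n(\mu,\cdot)$ and $Q^n(\nu,\cdot)$ and an event $\mathcal G$ such that, with $s=s(\mu,\nu)$ and $s'=s(\mu',\nu')$:*

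*(i) $\mathbf E[s'\mathbf 1_{\mathcal G}]\le C\rho^ns$, and $s'\le\kappa\rho^ns$ on $\mathcal G$;*

*(ii) $\mathbf P(\mathcal G)\ge1-C/\kappa-C\kappa s$, and $\mathbf P(\mathcal G)\ge(\frac34-C/\kappa)\,e^{-1-C\kappa^2s^2}$;*

*(iii) $\mathbf EU(\mu',\nu')\le(\lambda^n+C\rho^n)U(\mu,\nu)+C_0$.*

*Proof.* We drive both copies by the field of the first, and then correct the law of the second by a change of measure.

*Step 1: a common field.* Couple $\gamma_u$ and $\gamma_v$ by leaving their common mass in place and reflecting the rest in the hyperplane bisecting $u$ and $v$. This coupling is maximal. The difference of the two variables is always a nonnegative multiple of $u-v$, so its expected norm is $\|u-v\|$.

Choose $X_0,Y_0$ with empirical measures $\mu,\nu$, labelled optimally. Given the past, draw the pairs $(X^i_{j+1},Y^i_{j+1})$ independently from the above coupling, with centres $b(X^i_j,m(X_j))$ and $b(Y^i_j,m(X_j))$. Then $X$ is a $P$-chain.

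Let $d^i_j:=\|X^i_j-Y^i_j\|$. Once $d^i_j$ is zero it stays zero, and otherwise Lemma 2.2 applies by A2. For the first step, A1 gives $\mathbf E\psi(d^i_1)\le(1+\beta)Ld^i_0$. With $\rho:=\sqrt{\rho_0}$ and $\Delta_j:=N^{-1/2}\sum_id^i_j$, it follows that
$$\mathbf E\Delta_j\le C\rho^{2j}s,\qquad s(m(X_j),m(Y_j))\le\Delta_j.\tag{2.5}$$
By Markov's inequality, the event $\mathcal A:=\{\Delta_j\le\kappa\rho^js\text{ for all }j\le n\}$ has $\mathbf P(\mathcal A^c)\le C/\kappa$.

*Step 2: change of measure.* Define
$$\zeta^i_{j+1}:=Y^i_{j+1}-b(Y^i_j,m(X_j)),\qquad v^i_j:=b(Y^i_j,m(Y_j))-b(Y^i_j,m(X_j)).$$
Given the past, $\zeta_{j+1}$ is a standard Gaussian vector in $(\mathbf R^d)^N$. Hence $(Y_j)_{j\le n}$ is a $P$-chain under the probability measure with density
$$\mathcal L:=\exp\sum_{j<n}\Big(\langle v_j,\zeta_{j+1}\rangle-\tfrac12\|v_j\|^2\Big).$$
Let $\Gamma$ be the image of the measure $\mathbf 1_{\mathcal A}(1\wedge\mathcal L)\,\mathbf P$ under $(m(X_n),m(Y_n))$. Its marginals are dominated by $Q^n(\mu,\cdot)$ and $Q^n(\nu,\cdot)$, respectively.

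By A1, $\|v_j\|\le L\Delta_j$. Put
$$v_*:=\frac{L\kappa s}{\sqrt{1-\rho^2}},\qquad M:=\sum_{j<n}\mathbf 1_{\{\Delta_j\le\kappa\rho^js\}}\langle v_j,\zeta_{j+1}\rangle .$$
Then $\mathbf EM^2\le v_*^2$, and $\mathcal L\ge\exp(M-v_*^2/2)$ on $\mathcal A$. Since $e^{-t}\ge1-t$, the mass of $\Gamma$ is at least $1-C/\kappa-v_*-v_*^2/2$. It is therefore at least $1-C/\kappa-2v_*$, this bound being trivial if $v_*>1$. Restricting to $\{|M|\le2v_*\}$ and using Chebyshev's inequality shows that the mass is also at least
$$\big(\tfrac34-C/\kappa\big)\exp(-2v_*-v_*^2/2).$$

*Step 3: completion.* Subtract the marginals of $\Gamma$ from $Q^n(\mu,\cdot)$ and $Q^n(\nu,\cdot)$. The remainders have equal mass. By Kantorovich–Rubinstein duality, they have a coupling $\Gamma'$ with
$$\int\mathbf W_1\,d\Gamma'\le\mathcal W(Q^n(\mu,\cdot),Q^n(\nu,\cdot))+\int\mathbf W_1\,d\Gamma.$$
Draw $(\mu',\nu')$ from $\Gamma+\Gamma'$, and let $\mathcal G$ be the event that the component $\Gamma$ is used. Then (i) follows from (2.5) and the definition of $\mathcal A$, and (ii) follows from Step 2. Part (iii) follows from the last display, (i) and (2.3). ∎

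**Proposition 2.3.** *For all $\mu,\nu\in E_N$ and $t\ge0$,*
$$\|Q^t(\mu,\cdot)-Q^t(\nu,\cdot)\|_{\rm TV}\le CN\big(G(\mu)+G(\nu)\big)\exp\big(-te^{-C\Lambda}\big).$$

*Proof.* Let $\delta:=1\wedge\sqrt{s/s_0}$, where the constant $s_0\in(0,1]$ is chosen below. We apply Proposition 2.2, and use primes for values at $(\mu',\nu')$. If $\mu=\nu$ we use the diagonal coupling instead. For $n$ larger than a constant, and for every $\kappa$,
$$\mathbf EU'\le U/2+C_0.\tag{2.6}$$

If $0<s<s_0$, take $\kappa=s^{-1/2}$. By (i), (ii) and Jensen's inequality,
$$\mathbf E\delta'\le(C\rho^ns/s_0)^{1/2}+Cs^{1/2}\le C\big(\rho^{n/2}+s_0^{1/2}\big)\delta\le\delta/2,\tag{2.7}$$
provided that $s_0$ is a small constant and $n$ is larger than a constant.

If $s\ge s_0$, take for $\kappa$ a constant with $C/\kappa\le1/4$ in (ii). Suppose in addition that $U\le4C_0$, so that $s\le\sqrt\Lambda\,U\le4C_0\sqrt\Lambda$. Fix, for all pairs $(\mu,\nu)$, one $n\le C\log(e\Lambda)$ that is large enough for (2.6) and (2.7) and satisfies $4C_0\kappa\rho^n\sqrt\Lambda\le s_0/4$. Then $\delta'\le1/2$ on $\mathcal G$, and the second bound in (ii) gives
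$$\mathbf E\delta'\le1-q,\qquad q:=e^{-C\Lambda}.\tag{2.8}$$

Now put $y:=qU/(2C_0)$ and $\omega:=\sqrt{\delta(1+y)}$. By Cauchy–Schwarz and (2.6),
$$(\mathbf E\omega')^2\le(\mathbf E\delta')\,(1+y/2+q/2).$$
There are three cases.

- If $\delta<1$, the right side is at most $\frac34\omega^2$ by (2.7).
- If $\delta=1$ and $U\le4C_0$, it is at most $(1-q)(1+q/2)\,\omega^2$ by (2.8).
- If $\delta=1$ and $U>4C_0$, then $y>2q$, so it is at most $1+3y/4\le(1-q/6)\,\omega^2$.

In every case $\mathbf E\omega'\le e^{-q/12}\omega$. Iterating gives a coupling of $Q^{jn}(\mu,\cdot)$ and $Q^{jn}(\nu,\cdot)$ under which $\omega$ has mean at most $e^{-jq/12}\omega(\mu,\nu)$.

One more step converts this to total variation. Labelling optimally and using A1, we have for any pair
$$\|Q(\mu,\cdot)-Q(\nu,\cdot)\|_{\rm TV}\le1\wedge\big(2LN\,\mathbf W_1(\mu,\nu)\big)\le2L\sqrt N\,\omega(\mu,\nu).$$
Also $\omega\le1+U\le C\sqrt N\,(G(\mu)+G(\nu))$. For $t\geq1$, take $j=\lfloor(t-1)/n\rfloor\ge t/n-1$, and note that $q/(12n)\ge e^{-C\Lambda}$ after enlarging $C$. ∎

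**Coupling the Labels.** The labels are forgotten in logarithmic time, whatever the interaction.

**Lemma 2.3.** *If $m(x)=m(y)$, then $\|P^t(x,\cdot)-P^t(y,\cdot)\|_{\rm TV}\le CNG(m(x))\,e^{-ct}$.*

*Proof.* We construct $P$-chains $X$ and $Y$, started at $x$ and $y$, with $Y^i_j=X_j^{\sigma_j(i)}$ for random permutations $\sigma_j$. Choose $\sigma_0$ so that it fixes every $i$ with $x^i=y^i$.

At step $j$, let $u^i:=b(X^i_j,m(X_j))$, and draw a uniformly shifted grid of cubes of side $2dR_2$. Two points within distance $R_2$ lie in the same cube with probability at least $1/2$. There is a constant $p_1\in(0,1)$ such that $\gamma_u$ dominates $p_1$ times the uniform law on the cube containing $u$.

Mark each index independently with probability $p_1$. For marked $i$, draw $X^i_{j+1}$ uniformly from the cube of $u^i$. For unmarked $i$, draw it from the normalized remainder of $\gamma_{u^i}$. Call a *group* the set of marked indices whose centres lie in a given cube.

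As a function of the past, the grid and the marks, choose a permutation $\varphi$ that fixes the unmarked indices, preserves each group, and satisfies
$$\varphi(\sigma_j(i))=i\quad\text{whenever $i$ and $\sigma_j(i)$ belong to the same group.}$$
This is possible because the prescribed map is injective within each group. Set $\sigma_{j+1}:=\varphi\circ\sigma_j$. The new positions in a group are conditionally i.i.d., so $(X_{j+1}^{\varphi(i)})_i$ has the same conditional law as $X_{j+1}$. Hence $Y$ is also a $P$-chain.

Let $d^i_j:=\|X^i_j-Y^i_j\|$. After time zero the positions are almost surely distinct, so $d^i_j=0$ exactly when $\sigma_j(i)=i$. This property persists once it holds. By A2, the conditional mean of $d^i_{j+1}$ is at most $ad^i_j+R_1$. If $0<d^i_j\le R_2$, the two centres are within $R_2$, so $d^i_{j+1}=0$ with conditional probability at least $p_1^2/2$. Lemma 2.2 now gives
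$$\mathbf P(X_t\ne Y_t)\le\sum_i\mathbf E\psi(d^i_t)\le\rho_0^t\sum_i\big(1+\beta\|x^i-y^i\|\big)\le CNG(m(x))\rho_0^t.\qquad∎$$

**Theorem 2.1.** *Under Assumption 2.1, for every $N$ the kernel $P$ has a unique invariant probability measure $\pi_N$, and $\int G(m(x))\,\pi_N(dx)\le C$. For all $x$ and $n$,*
$$\|P^n(x,\cdot)-\pi_N\|_{\rm TV}\le CNG(m(x))\exp\big(-ne^{-C\Lambda_N}\big).$$
*In particular $t_{\rm mix}(N)\le e^{C\Lambda_N}\log(eN)$. If $\tau_1(\Phi)<1$, both bounds hold with $\Lambda_N$ replaced by $1$.*

*Proof.* Start two chains at $x$ and $y$, and let $t=\lfloor n/2\rfloor$. Couple their empirical measures maximally at time $t$, and lift this coupling to the labelled states by disintegration. Where the empirical measures agree, apply Lemma 2.3 for the remaining time. Proposition 2.3 and (2.4) give
$$\|P^n(x,\cdot)-P^n(y,\cdot)\|_{\rm TV}\le CN\big(G(m(x))+G(m(y))\big)\exp\big(-ne^{-C\Lambda}\big).$$
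The kernel $P$ is Feller by A1. By (2.4) and the Krylov–Bogolyubov argument, it has an invariant law $\pi_N$ with $\int G\circ m\,d\pi_N\le C$. Integrating over $y\sim\pi_N$ gives the stated bound, which implies uniqueness. ∎

## 3. Uniform Ergodicity

When $\Lambda=1$, the factor $N$ in Theorem 2.1 disappears in Wasserstein distance. Let $\bar\pi_N$ be the law of $m(x)$ under $\pi_N$.

**Corollary 3.1.** *Suppose that $d=1$ or $\tau_1(\Phi)<1$. Then $t_{\rm mix}(N)\le C\log(eN)$, and for all $N$, $n$ and $\mu\in E_N$,*
$$\mathcal W(Q^n(\mu,\cdot),\bar\pi_N)\le CG(\mu)e^{-cn}.$$

*Proof.* The first claim is part of Theorem 2.1. For the second, note that $\varepsilon=N^{-1/2}$. At time $t=\lfloor n/2\rfloor$, couple $Q^t(\mu,\cdot)$ and $\bar\pi_N$ maximally. The probability of disagreement satisfies
$$f_t\le\sqrt{f_t}\le C\sqrt N\,G(\mu)e^{-ct}.$$
If the copies agree, keep them together. Otherwise use the coupling from (2.3) for $n-t$ further steps. Since $\varepsilon U(\mu',\nu')\le C(G(\mu')+G(\nu'))$, estimate (2.4) gives
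$$\mathcal W(Q^n(\mu,\cdot),\bar\pi_N)\le C\lambda^{n-t}G(\mu)+C_0N^{-1/2}f_t.\qquad∎$$

The order $\log N$ cannot be improved. For $b(x,\mu)=x/2$ and initial state $(e_1,\dots,e_1)$, the centre of mass has mean $2^{-n}e_1$ and fluctuations of order $N^{-1/2}$. At equilibrium its mean is zero, with fluctuations of the same order.

## 4. Sharpness and Rates

### 4.1 Problem Setup

Fix $d\ge2$ and $\tau>1$. Write $\bar\mu$ for the mean of $\mu$, and $\bar\mu_1$ for its first coordinate. For $r\ge0$, let $[u]_r:=\max(-r,\min(u,r))$. Define
$$D(\mu):=\mathbf W_1(\mu,\gamma_{\bar\mu}),\qquad\theta(\mu):=\tau\,[\bar\mu_1]_{1\wedge(D(\mu)/2)},\qquad b(x,\mu):=\theta(\mu)e_1.\tag{4.1}$$
This kernel amplifies the mean by the factor $\tau$, but only up to a cap set by how far $\mu$ is from a translate of $\gamma$.

The functional $D$ is translation invariant and 2-Lipschitz. The map $(u,r)\mapsto[u]_r$ is 1-Lipschitz for the maximum norm. Hence $\theta$ is $\tau$-Lipschitz, and $\Phi(\mu)=\gamma_{\theta(\mu)e_1}$ has $\tau_1(\Phi)\le\tau$. Since $D$ vanishes on translates of $\gamma$,
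$$\Phi(\Phi(\mu))=\gamma\quad\text{for every }\mu\in\mathcal P_1(\mathbf R^d).$$
So Assumption 2.1 holds with $\eta_\infty=\gamma$, any $\alpha\in(0,1)$, and $A=\tau/\alpha$.

### 4.2 Results

We first show that the cap is almost never small for the particle system. In dimension two, the exceptional probability must be smaller than every power of $N$.

**Lemma 4.1.** *Let $Z^1,\dots,Z^N$ be i.i.d. with law $\gamma$. There are $c_d,\beta>0$, depending only on $d$, such that with $h:=c_dr_N$:*

*(i) if $d\ge3$, then $D(\mu)\ge2h$ for every $\mu\in E_N$;*

*(ii) if $d=2$, then $\mathbf P(D(m(Z))<2h)\le2\exp(-N^\beta)$ for large $N$.*

*Proof.* (i) This is the usual quantization bound. The density of $\gamma_{\bar\mu}$ is at most one. For small $c$, the balls of radius $cN^{-1/d}$ around the atoms of $\mu$ therefore carry at most half of its mass. The other half must move at least $cN^{-1/d}$.

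(ii) Let $\mathcal U$ be the uniform law on $[0,1]^2$, let $\mathcal U^N$ be the empirical measure of $N$ i.i.d. samples from it, and put $\Xi:=\mathcal U^N-\mathcal U$. The Ajtai–Komlós–Tusnády theorem [1] (see also [3, Section 7]) gives a constant $c_*>0$ with
$$\mathbf E\,\mathbf W_1(\mathcal U^N,\mathcal U)\ge c_*r_N\qquad(N\ge2).$$
We show that a fixed fraction of this cost comes from small scales, where concentration is much stronger.

Let $\Pi:\mathbf R^2\to[0,1]^2$ be the folding map, which is even and 2-periodic in each coordinate and is the identity on the square. Define $T_tf(x):=\mathbf Ef(\Pi(x+\sqrt tZ^1))$. If $f$ is 1-Lipschitz, then so is $T_tf$, and $\|f-T_tf\|_\infty\le\sqrt{2t}$.

The orthonormal cosine basis $(\phi_k)_{k\in\mathbf N_0^2}$ of $L^2(\mathcal U)$ satisfies $T_t\phi_k=e^{-\pi^2\|k\|^2t/2}\phi_k$, and $\mathbf E\,\Xi(\phi_k)^2=1/N$ for $k\ne0$. The coefficients of a 1-Lipschitz $f$ satisfy $\sum_k\pi^2\|k\|^2\hat f(k)^2\le1$. By Cauchy–Schwarz, with suprema taken over 1-Lipschitz $f$,
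$$\mathbf E\sup_f\Xi(T_tf)\le\Big(\frac1N\sum_{k\ne0}\frac{e^{-\pi^2\|k\|^2t}}{\pi^2\|k\|^2}\Big)^{1/2}\le C\sqrt{\frac{\log(e/t)}N}\qquad(0<t\le1).$$
Take $t=N^{-\beta}$, with $\beta$ so small that this is at most $c_*r_N/2$ for large $N$. Then $F:=\sup_f\Xi(f-T_tf)$ satisfies
$$\mathbf EF\ge c_*r_N/2,\qquad F\le2\mathbf W_1(\mathcal U^N,\mathcal U).$$
Changing one sample changes $F$ by at most $2\sqrt{2t}/N$. For large $N$, McDiarmid's inequality gives
$$\mathbf P\big(\mathbf W_1(\mathcal U^N,\mathcal U)\le c_*r_N/8\big)\le\exp\Big(-\frac{c_*^2\Lambda_N}{64t}\Big)\le\exp(-N^\beta).$$

The normal distribution function, applied to each coordinate, is a 1-Lipschitz map sending $\gamma$ to $\mathcal U$. So the same bound holds for $\mathbf W_1(m(Z),\gamma)$.

Finally, take $c_d=c_*/32$. The variable $D(m(Z))$ is a function of the centred sample, so it is independent of the sample mean $\bar Z$. Since $\mathbf W_1(m(Z),\gamma)\le D(m(Z))+\|\bar Z\|$,
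$$\mathbf P(D(m(Z))<2h)\;\mathbf P(\|\bar Z\|\le2h)\le\exp(-N^\beta).$$
The second factor tends to one, because $Nh^2\to\infty$. ∎

**Theorem 4.1.** *For each $d\ge2$ there is $c>0$ with the following property. Let $\tau>1$, let $b$ be given by (4.1), and put $x_*:=(e_1,\dots,e_1)$. For all $N\ge N_0(d,\tau)$ and all $n\ge0$,*
$$\|P^n(x_*,\cdot)-\pi_N\|_{\rm TV}\ge\tfrac12\big(1-e^{-c(\tau-1)^2\Lambda_N}\big)^n,$$
$$\mathcal W(Q^n(\delta_{e_1},\cdot),\bar\pi_N)\ge c\,r_N\big(1-e^{-c(\tau-1)^2\Lambda_N}\big)^n.$$
*In particular $t_{\rm mix}(N)\ge\frac12e^{c(\tau-1)^2\Lambda_N}$.*

*Proof.* Put $\theta_n:=\theta(\eta^N_n)$. Then $X^i_{n+1}=\theta_ne_1+Z^i_{n+1}$ with i.i.d. standard Gaussian $Z^i_n$, and so
$$\theta_{n+1}=\tau\,[\theta_n+\xi_{n+1}]_{1\wedge(D_{n+1}/2)}.$$
Here $\xi_{n+1}\sim\mathcal N(0,1/N)$ is the first coordinate of $\bar Z_{n+1}$, and $D_{n+1}:=D(m(Z_{n+1}))$. These two variables are independent of each other and of the past. Thus $\theta_n$ is a Markov chain on $\mathbf R$; call its kernel $T$.

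Take $N$ so large that $h\le1/2$. Since $D(\delta_{e_1})=\mathbf E\|Z^1_1\|\ge1$, we have $\theta_0\ge\tau h$. If $\theta_n\ge\tau h$, then $\theta_{n+1}\ge\tau h$ unless $\xi_{n+1}<-(\tau-1)h$ or $D_{n+1}<2h$. By Lemma 4.1, these exceptions have total probability at most
$$q:=\exp\big(-\tfrac12c_d^2(\tau-1)^2\Lambda_N\big)+2e^{-N^\beta}\mathbf 1_{d=2}.$$
For large $N$ we have $2q\le e^{-c(\tau-1)^2\Lambda_N}$, where $c:=\min(c_d,c_d^2/4)$.

Let $\mathcal K$ be the cone of locally bounded odd measurable functions that are nonnegative on $[0,\infty)$. We claim that $T\mathcal K\subset\mathcal K$. For $f\in\mathcal K$, the function $\tilde f(u):=\mathbf Ef(\tau[u]_{1\wedge(D_1/2)})$ is bounded and lies in $\mathcal K$. With $\phi$ the density of $\xi_1$,
$$Tf(v)=\int_0^\infty\tilde f(u)\big(\phi(u-v)-\phi(u+v)\big)\,du.$$
This is odd in $v$ and nonnegative for $v\ge0$, which proves the claim.

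Let $g:=\mathbf 1_{[\tau h,\infty)}-\mathbf 1_{(-\infty,-\tau h]}$. We have shown that $Tg\ge1-2q$ on $[\tau h,\infty)$, so $Tg-(1-2q)g\in\mathcal K$. By induction, $T^ng-(1-2q)^ng\in\mathcal K$. The function $u\mapsto u-\tau h\,g(u)$ also lies in $\mathcal K$. Therefore
$$\mathbf Eg(\theta_n)\ge(1-2q)^n,\qquad\mathbf E\theta_n\ge\tau h(1-2q)^n.$$

The dynamics commutes with $x\mapsto-x$, so the unique invariant law $\pi_N$ is symmetric. Both $g\circ\theta$ and $\theta$ therefore have mean zero under $\bar\pi_N$. The two bounds follow because $|g|\le1$ and $\theta$ is $\tau$-Lipschitz. The bound on $t_{\rm mix}$ follows from Bernoulli's inequality. ∎

**Remark 4.1.** Propagation of chaos does not detect this slow mixing. For $n\ge2$ and any initial state, $\eta_n=\gamma$ and
$$\mathbf W_1(\eta^N_n,\gamma)\le\tau\,\mathbf W_1(m(Z_{n-1}),\gamma)+\mathbf W_1(m(Z_n),\gamma).$$
Hence $\sup_{n\ge2}\mathbf E\,\mathbf W_1(\eta^N_n,\eta_n)\le Cr_N$, which is the rate for i.i.d. samples.

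**Remark 4.2.** In the example, $\Phi^2$ has Lipschitz constant zero. So for $d\ge2$, the hypothesis $\tau_1(\Phi)<1$ in Corollary 3.1 cannot be weakened to contraction of an iterate. When $\tau_1(\Phi)=1$ and $d\ge2$, Theorem 2.1 applies, but we do not know whether it is sharp.

## 5. A McKean–Vlasov SDE

The slow mixing is not caused by discrete time. With $\theta$ as in (4.1), consider
$$dX_t=\big(-X_t+\theta(\eta_t)e_1\big)\,dt+\sqrt2\,dB_t,\qquad\eta_t:=\operatorname{Law}(X_t).$$
Its particle system is obtained by replacing $\eta_t$ with the empirical measure $\eta^N_t$. The drift is Lipschitz, so both equations are well posed.

**Proposition 5.1.** *Let $d\ge3$ and $\tau>1$. For every $\eta_0\in\mathcal P_1(\mathbf R^d)$,*
$$\mathbf W_1(\eta_t,\gamma)\le(1+\tau t)e^{-t}\,\mathbf W_1(\eta_0,\gamma).$$
*However, there is $c>0$, depending only on $d$, such that for large $N$ the time-$t$ laws of the particle systems started at $x_*$ and $-x_*$ are at total variation distance at least*
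$$1-2t\exp\big(-c(\tau-1)N^{1-2/d}\big).$$

*Proof.* The centred process $X_t-\mathbf EX_t$ is an Ornstein–Uhlenbeck process, so $D(\eta_t)\le e^{-t}D(\eta_0)$. Hence $|\theta(\eta_t)|\le\tau e^{-t}\mathbf W_1(\eta_0,\gamma)$. Synchronous coupling with a stationary Ornstein–Uhlenbeck process gives the first claim.

The first coordinate $u_t$ of the centre of mass of the particles satisfies
$$du_t=(\theta(\eta^N_t)-u_t)\,dt+\sqrt{2/N}\,d\tilde B_t$$
for a Brownian motion $\tilde B$. Take $N$ so large that $h\le1$. By Lemma 4.1(i), whenever $u_t\in[h/2,h]$ the drift equals $(\tau-1)u_t$, which is at least $v:=(\tau-1)h/2$.

Let $f(u):=e^y-1-y$, where $y:=Nv(h-u)_+$. This function has a locally Lipschitz derivative, so Itô's formula applies. The drift of $f(u_t)$ vanishes when $u_t>h$. When $u_t\in[h/2,h]$, it is at most
$$-Nv^2(e^y-1)+Nv^2e^y=Nv^2.$$
Starting from $u_0=1$, optional stopping bounds the probability of reaching $h/2$ by time $t$ by $tNv^2/f(h/2)$. At $u=h/2$ we have $y=c_d^2(\tau-1)N^{1-2/d}/4$. So for large $N$ this probability is at most $t\exp(-c(\tau-1)N^{1-2/d})$. By symmetry, the event $\{u_t>0\}$ separates the two laws as claimed. ∎

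## Appendix A. Auxiliary Results

Let $\nu$ have mean $z$ and $H(\nu)<\infty$. Partition $\mathbf R^d$ into the cubes $I_k:=z+k+[0,1)^d$, $k\in\mathbf Z^d$. Jensen's inequality gives $\int\|x-z\|^p\,d\nu\le H(\nu)$. Since $p-2>d$, Cauchy–Schwarz gives
$$\sum_k(1+\|k\|)\sqrt{\nu(I_k)}\le\Big(\sum_k(1+\|k\|)^{2-p}\Big)^{1/2}\Big(\sum_k(1+\|k\|)^p\nu(I_k)\Big)^{1/2}\le CH(\nu).\tag{A.1}$$

### A.1 Empirical Measures of I.I.D. Samples

Estimates like Lemma 2.1(i) are known [9, 20]. We include a short proof with the dependence on $\nu$ that we need.

*Proof of Lemma 2.1(i).* By [3, Theorem 3 and (12)], the empirical measure of $n$ i.i.d. samples from any law on a unit cube is at expected $\mathbf W_1$-distance at most $Cr_n$ from that law, with $C$ depending only on $d$.

Let $N_k$ be the number of samples in $I_k$. Condition on these counts and apply the cube estimate inside each $I_k$. Then correct the weights of the cubes by moving mass through $z$. The expected distance is at most
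$$\frac CN\sum_k\mathbf E[N_kr_{N_k}]+C\sum_k(1+\|k\|)\,\mathbf E\Big|\frac{N_k}N-\nu(I_k)\Big|,$$
where empty cubes contribute zero to the first sum. Since $\Lambda_n$ is nondecreasing, $N_kr_{N_k}\le r_N\sqrt{NN_k}$. Also $\mathbf E|N_k/N-\nu(I_k)|\le\sqrt{\nu(I_k)/N}$. Jensen's inequality and (A.1) finish the proof. ∎

### A.2 Independent and I.I.D. Samples

We first treat centres that lie in one cube. The total variation estimate (A.2) below is of the type proved in [12, Theorem 1.6]; we give a direct argument.

**Lemma A.1.** *Let $u^1,\dots,u^n$ lie in a unit cube. Let $Y^i\sim\gamma_{u^i}$ be independent, and put $\nu:=\frac1n\sum_i\gamma_{u^i}$. Then, on $E_n$,*
$$\mathcal W\big(\operatorname{Law}m(Y),S_n(\nu)\big)\le Cn^{-1/2}.$$

*Proof.* We may assume that $n\ge2$ and that the cube is $[0,1]^d$. Put $\nu_i^t:=(1-t)\gamma_{u^i}+t\nu$. Let $F$ be a symmetric function on $(\mathbf R^d)^n$ that is 1-Lipschitz in each variable, and let $f(t):=\int F\,d\bigotimes_i\nu^t_i$. By duality, it suffices to show that $|f'(t)|\le C\sqrt n$ on $[0,1]$.

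Let $\Sigma_i$ be the symmetrization of $\bigotimes_{l\ne i}\nu^t_l$, and define
$$F_i(y):=\int\big(F(y,w)-F(0,w)\big)\,\Sigma_i(dw).$$
Since $\sum_i(\nu-\gamma_{u^i})=0$,
$$f'(t)=\sum_i(\nu-\gamma_{u^i})(F_i)=\sum_i(\nu-\gamma_{u^i})(F_i-F_1).$$
Moreover $|F_i(y)-F_1(y)|\le2\|y\|\,\|\Sigma_i-\Sigma_1\|_{\rm TV}$. So it suffices to prove
$$\|\Sigma_i-\Sigma_1\|_{\rm TV}\le Cn^{-1/2}\qquad(i\ne1).\tag{A.2}$$

Let $\tilde\gamma:=\mathcal N(0,\frac34I_d)$. Uniformly in $u\in[0,1]^d$, we have $\gamma_u\ge c\tilde\gamma$ and $\int(d\gamma_u/d\tilde\gamma)^2\,d\tilde\gamma\le C$. The mixtures $\nu^t_l$ inherit both bounds.

The products defining $\Sigma_i$ and $\Sigma_1$ share $n-2$ factors. Sample each shared factor from $\tilde\gamma$ with probability $c$, and from its normalized remainder otherwise. Condition on which factors use $\tilde\gamma$, say $M$ of them, and on the values of the other shared factors. What remains is $M$ samples from $\tilde\gamma$ and one sample from a law $\nu_*$, which is $\nu^t_1$ for $\Sigma_i$ and $\nu^t_i$ for $\Sigma_1$. After symmetrization, these $M+1$ points have density
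$$\frac1{M+1}\sum_{l=1}^{M+1}\frac{d\nu_*}{d\tilde\gamma}(w^l)$$
with respect to $\tilde\gamma^{\otimes(M+1)}$. For either choice of $\nu_*$, this density is within $C(M+1)^{-1/2}$ of $1$ in $L^2$. Since $M$ is binomial with parameters $(n-2,c)$, we have $\mathbf E(M+1)^{-1}\le1/(c(n-1))$. This proves (A.2). ∎

*Proof of Lemma 2.1(ii).* Write $\mu=m(x)$ and $u^i:=b(x^i,\mu)$, so that $H(m(u))\le CH(\mu)$ by A1. Take the mean $z$ and the cubes $I_k$ associated with $m(u)$. Let $n_k$ be the number of centres in $I_k$. For $n_k>0$, let $\nu_k$ be the average of the corresponding Gaussians. Then $\Phi(\mu)=\sum_k(n_k/N)\nu_k$.

First, for each $k$, replace the particles with centres in $I_k$ by $n_k$ i.i.d. samples from $\nu_k$. By Lemma A.1, this costs at most $CN^{-1}\sum_k\sqrt{n_k}$ in $\mathcal W$.

Next, extend these samples to independent infinite i.i.d. sequences. Independently, draw multinomial counts $(N_k)$ with $N$ trials and probabilities $(n_k/N)$. Keeping the first $N_k$ points of the $k$-th sequence gives an empirical measure with law $S_N(\Phi(\mu))$. This adds or removes $|N_k-n_k|$ points of the $k$-th sequence, each at expected distance at most $C(1+\|k\|)$ from $z$. Since $\mathbf E|N_k-n_k|\le\sqrt{n_k}$, the total cost of the two replacements is at most
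$$\frac CN\sum_k(1+\|k\|)\sqrt{n_k}\le CN^{-1/2}H(\mu),$$
by (A.1) applied to $m(u)$. ∎
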